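# Fast Gradient Descent for Robust Semi-Supervised NMF With an Unbounded Normalizer: Whole-Sequence Convergence Under a Guard or a Rank Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Robust semi-supervised non-negative matrix factorization (RSS-NMF) combines a robust loss with a label term that contains a learned diagonal normalizer. Its fast gradient descent algorithm (FGD) was published with the guarantee that some limit point is stationary. We show that this cannot hold for the full objective in the ordinary sense: on an open set of data, a non-empty sublevel set contains no K.K.T. point. We therefore extend stationarity to infinite normalizers. For positive initializations and step sizes capped by an arbitrary constant, we then prove that the whole sequence of factors converges to a stationary point in two settings. First, FGD with a guard, which acts only while the normalizer exceeds an arbitrary threshold, converges with finite length on every dataset. Second, FGD without the guard converges if the normalizer stays bounded, or if one limit point has a coefficient matrix of full row rank. Both results cover runs on which the normalizer diverges.

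**INDEX TERMS** Non-negative matrix factorization, semi-supervised learning, structured normalization, convergence of iterates, o-minimal structures.

## I. INTRODUCTION

Semi-supervised clustering uses a few labeled examples to organize many unlabeled ones, and non-negative matrix factorization (NMF) is a common tool for it. Wang *et al.* [1] introduced RSS-NMF for data that also contain outliers. The model measures the residual by the $L_2/L_1$ loss [3]. Following [4], it asks the labeled coefficients to match the class indicators after multiplication by a diagonal matrix $\Lambda$.

The main theorem of [1] (Theorem 3 there) states that the FGD iterates have at least one stationary limit point. It leaves two questions. One is whether the iterates converge. The other concerns the label term, which the descent argument in Appendix C of [1] omits. This term is not a harmless regularizer: $\Lambda$ can tend to infinity while the objective decreases, and the curvature of the coefficient subproblem then blows up.

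In this paper we treat the full objective. Throughout, the initialization is positive and the step sizes are capped by an arbitrary constant. We prove three results.

1. On an open set of data, no descent method started in a certain sublevel set has an ordinary K.K.T. limit point (Theorem 1). This leads to a definition of stationarity that admits $\Lambda_{kk}=\infty$.
2. With a guard that acts only when $\Lambda$ exceeds a chosen threshold, the FGD factors have finite length and converge to a stationary point (Theorem 2). No assumption is made on the data, the rank of the limit, strict complementarity, or the size of $\Lambda$. We also obtain an asymptotic formula for each diverging entry of $\Lambda$.
3. Without the guard, the factors converge to a stationary point if $\Lambda$ is bounded or if one limit point has a coefficient matrix of full row rank (Theorem 3).

Section II discusses earlier convergence results. Section III presents the model, the algorithm and the theorems. Section IV applies them to an example, and Section V concludes. The longer proofs are in the appendices.

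## II. RELATED WORKS

We group earlier results by the kind of convergence they give.

### A. LIMIT-POINT GUARANTEES

Lee and Seung [2] proved that their multiplicative updates are monotone. Lin [5] added two safeguards and proved that every limit point is stationary. Takahashi and Hibi [7] treated updates with a positive lower bound on the entries. Zhao and Tan [6] proved convergence to the set of stationary points for a class of regularized models. Line searches along the multiplicative direction were used by Merritt and Zhang [9] and Guan *et al.* [8]. The algorithm of [1] combines such a search with Lin's safeguards.

### B. WHOLE-SEQUENCE GUARANTEES

The usual route to convergence of the iterates is the Kurdyka–Łojasiewicz (KL) inequality [10]–[12]. Leplat [13] applied it to multiplicative tensor updates with entries bounded away from zero. Chen and So [14] reached boundary points for entropic mirror descent through a scaled KL inequality, and Chen *et al.* [15] gave a framework for further kernels. Salek and Hayashi [16] proved finite length in square-root coordinates for a wiretap optimization algorithm. These are the closest results known to us, and we use the square-root device for entries that tend to zero.

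A KL inequality, together with a bound of the slope by the square root of the decrease, makes those square roots summable. For guarded FGD with a diverging normalizer they are *not* summable (Theorem 2), so this route is closed. For unguarded FGD, the usual lower bound on the step size is lost when $\Lambda$ is unbounded.

### C. UNBOUNDED TRAJECTORIES

Kurdyka *et al.* [17] used auxiliary control functions to prove the gradient conjecture. Normalized margins play a similar role for diverging gradient flows [18], [19], and Do *et al.* [20] study finite spherical length at infinity. Our Lemma 4 borrows the ideas of a corrected control function and of a margin. We need it to control the bounded variables of a discrete iteration while other variables diverge.

## III. CONVERGENCE OF FGD FOR RSS-NMF

We first examine the model, then specify the algorithm, and finally prove convergence.

### A. STRUCTURED NORMALIZATION AND STATIONARITY

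Let $V\in\Re^{m\times n}$ be non-negative, with its first $l$ columns labeled. The classes $C_1,\dots,C_r$ partition $\{1,\dots,l\}$ and have sizes $n_k\ge1$. Row $y_k$ of $Y\in\Re^{r\times l}$ is the indicator of $C_k$. Write $H=[H^l,H^u]$ and $\Lambda=\mathrm{diag}(\lambda_k)$. RSS-NMF minimizes

$$F(W,H,\Lambda)=L(WH)+\tfrac12\|\Lambda H^l-Y\|^2,\qquad L(X)=\sum_{ij}\rho(X_{ij}-V_{ij}),\tag{1}$$

over $W,H,\Lambda\ge0$, where $\rho(x)=\sqrt{1+x^2}-1$. Unmarked norms are Euclidean or Frobenius.

Let $h_k$ be row $k$ of $H^l$. If $h_k\neq0$, the optimal normalizer is

$$\lambda_k=\langle h_k,y_k\rangle/\|h_k\|^2.\tag{2}$$

Put $G=\Lambda H^l$ and

$$\Psi=\rho'(WH-V),\qquad g=W^T\Psi,\qquad \nabla=\nabla_HF=g+[\Lambda(G-Y),0].\tag{3}$$

We write $G_k,g_k,\nabla_k\in\Re^l$ for the labeled parts of the $k$-th rows. Under (2), $G_k$ is the orthogonal projection of $y_k$ onto the line through $h_k$. Hence

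$$\langle G_k,G_k-y_k\rangle=0,\qquad \langle h_k,\nabla_k\rangle=\langle h_k,g_k\rangle,\qquad\|G_k\|\le\sqrt{n_k}.\tag{4}$$

**Theorem 1:** Let $r=l=2$, $C_1=\{1\}$, $C_2=\{2\}$, and let $A$ be sufficiently large. Let $V$ be any positive matrix within entrywise distance $10^{-3}$ of

$$V_0=\begin{pmatrix}A&1&0\\A&0&A\end{pmatrix}.$$

Let $\mathcal L$ be the set of pairs $(W,H)\ge0$ such that $W$ has unit column sums and $F(W,H,\Lambda)<1/4$ for some $\Lambda\ge 0$. Then $\mathcal L$ contains positive pairs, but no pair in its closure forms a K.K.T. point of (1) with any finite $\Lambda$. In particular, the infimum of (1) is not attained.

Thus a general convergence theorem must admit infinite normalizers. Substitute $h_k=\mu G_k$ and $\lambda_k=1/\mu$. In the variables $(\mu,G_k)\ge0$, the objective extends smoothly to $\mu=0$. There, the K.K.T. conditions in these variables read $G_k=y_k$ and $\langle g_k,y_k\rangle\ge0$.

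Accordingly, we call $(W,H,\Lambda)$ with $W,H\ge0$ and $\lambda_k\in[0,\infty]$ **stationary** if the following conditions hold.

- **(S1)** $\Psi H^T\ge0$ and $W\circ(\Psi H^T)=0$.
- **(S2)** If $j>l$ or $\lambda_k<\infty$, then $\nabla_{kj}\ge0$ and $H_{kj}\nabla_{kj}=0$. If $\lambda_k<\infty$, then $\langle h_k,\lambda_kh_k-y_k\rangle=0$.
- **(S3)** If $\lambda_k=\infty$, then $h_k=0$ and $\langle g_k,y_k\rangle\ge0$.

A stationary point with finite $\Lambda$ is an ordinary K.K.T. point of (1).

### B. FAST GRADIENT DESCENT WITH A GUARD

Fix $\delta,\sigma,B>0$, $\tau\in(0,1)$, $\theta\in(0,1]$ and a threshold $K\in(0,\infty]$. Start from $W^0,H^0>0$, where $W^0$ has unit column sums. Each step begins by setting $\Lambda$ by (2). The step is **plain** if $\max_k\lambda_k\le K$, and **guarded** otherwise.

Let $M(X)=(1+(X-V)^2)^{-1/2}$ entrywise. Let $\bar H_{kj}=\max\{H_{kj},\sigma\}$ if $\nabla_{kj}<0$, and $\bar H_{kj}=H_{kj}$ otherwise. The coefficients are updated by

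$$\hat H=H-\beta\,P\circ\nabla,\qquad
P=\begin{cases}\dfrac{\bar H}{W^T(M(W\bar H)\circ W\bar H)+\delta}&\text{(plain)},\\[3mm]
\dfrac{\bar H}{W^T(M(WH)\circ W\bar H)+[\Lambda^2\bar H^l,0]+\delta}&\text{(guarded)}.\end{cases}\tag{5}$$

With $E=\rho'(W\hat H-V)\hat H^T$, the basis is updated by

$$\hat W=W-\gamma\,Q\circ(E-\mathbf 1\nu^T),\qquad Q=\frac{\bar W}{(M(\bar W\hat H)\circ\bar W\hat H)\hat H^T+\delta}.\tag{6}$$

In a plain step, $\nu=0$ and $\bar W$ is formed from $(W,E)$ as $\bar H$ is from $(H,\nabla)$. In a guarded step, $\bar W=W$ and $\nu_k=\sum_iQ_{ik}E_{ik}/\sum_iQ_{ik}$. This standard scaled projection (see, e.g., [21]) preserves the column sums. Finally,

$$\kappa_k=\|\hat W_{\cdot k}\|_1,\qquad W^+=\hat W\,\mathrm{diag}(\kappa)^{-1},\qquad H^+=\mathrm{diag}(\kappa)\hat H.\tag{7}$$

To choose $\beta$, let $\beta_{\max}$ be the supremum of the steps that keep $\hat H\ge0$. Let $\beta^\circ$ be the largest minimizer of

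$$\phi(s)=F(W,H-sP\circ\nabla,\Lambda)\quad\text{on}\quad[0,\min\{\tau\beta_{\max},B\}].$$

Any $\beta\in[\theta\beta^\circ,\beta^\circ]$ is accepted. The step size $\gamma$ is chosen in the same way.

For $K=\infty$ and $\theta=1$, this is the iteration (20)–(24) of [1] with its line-search problems solved for the full objective, apart from the cap $B$. We call the case $K=\infty$ *unguarded FGD* and the case $K<\infty$ *guarded FGD*.

### C. CONVERGENCE PROOF

We state five lemmas and then deduce the two convergence theorems. The lemmas are proved in the appendices.

A *step* is any tuple $z=(W,H,\beta,\gamma)$ allowed above whose objective value $F$ is at most the initial value $F^0$. A superscript $+$ marks values after the step. The positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. Unless stated otherwise, they depend only on the data, the parameters and $F^0$. Define

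$$\Pi=\sum_{kj}P_{kj}\nabla_{kj}^2,\qquad\Theta=\sum_{ik}Q_{ik}(E_{ik}-\nu_k)^2,\qquad\hat G=\Lambda\hat H^l.$$

**Lemma 1:** For every $K$, the matrices $W,H,\hat W,\hat H$ are positive and uniformly bounded, $\gamma\ge c$, and

$$F-F^+\ge c(\beta\Pi+\Theta)+\tfrac12\|G^+-\hat G\|^2,\tag{8}$$

$$\|\hat H-H\|\le C\beta\sqrt\Pi,\qquad\|W^+-W\|+\|H^+-\hat H\|+\max_k|\kappa_k-1|\le C\sqrt\Theta.\tag{9}$$

If $K<\infty$, then also $\beta\ge c$.

**Lemma 2:** Suppose that $(W^t,H^t,\Lambda^t)\to(W^*,H^*,\Lambda^*)$ along a subsequence, with $\lambda_k^*\in[0,\infty]$.

(a) If the steps of the subsequence are plain, the limit satisfies (S1).

(b) If $\Pi^t\to0$ along it, then $\nu^t\to0$ along it, and the limit satisfies (S2) and the equalities in (S1) and (S3).

(c) If both hypotheses hold, the limit is stationary.

The next lemma describes a guarded step in a row with a large normalizer. Fix $k$, and omit it from $\lambda,n,y,G,g$ and from the following quantities, where $j\le l$:

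$$e=\nabla_k/\lambda=G-y+g/\lambda,\qquad\pi_j=\lambda^2P_{kj}\in(0,1),\qquad v=\pi\circ e,\qquad\Pi_k=\sum_{j\le l}\pi_je_j^2,$$

$$a=\langle v,y\rangle/\sqrt n,\qquad x=\sqrt{\Pi_k-a^2},\qquad\varepsilon=1/\lambda+\sqrt{\Pi_k},\qquad\eta=\varepsilon\sqrt{\Pi_k}.$$

Then $\hat G=G-\beta v$, and $\Pi_k$ is the contribution of $h_k$ to $\Pi$. The component $a$ changes $\lambda$, and $x$ measures the rest of the step. Since $\pi_j<1$,

$$\|v-ay/\sqrt n\|\le x,\qquad\sum_{j\le l,\ j\notin C_k}\pi_je_j^2\le x^2.\tag{10}$$

**Lemma 3:** There is $\varepsilon_0>0$ such that the following estimates hold in every guarded step with $\varepsilon\le\varepsilon_0$.

(a) $\|G-y\|+\|e\|=O(\varepsilon)$. For $j\in C_k$, $1-\pi_j=O(1/\lambda)$ and $e_j=O(\sqrt{\Pi_k})$.

(b) $\sqrt n\,a=\langle G,g\rangle/\lambda+O(\varepsilon^2)$.

(c) $\eta=O(\sqrt{\Pi_k}\,(1/\lambda+x))$ and $\varepsilon\Pi_k=O(\Pi_k/\lambda+\varepsilon x^2)$.

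(d) Both $\lambda^+/\lambda-1$ and $\log(\lambda^+/\lambda)$ equal $\beta a/\sqrt n+O(\eta)$, and $G^+-\hat G=\beta ay/\sqrt n+O(\eta)$.

Below, *definable* refers to the polynomially bounded o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ [22], [23]. It contains the semialgebraic sets, all real powers, and the restrictions of $\exp$ and $\log$ to compact intervals of their domains. It is closed under first-order definitions. We use three standard facts.

- A definable function $f$ on $(0,s_0)$ is $C^1$ near $0$. Either it vanishes near $0$, or $f(s)\sim c_0s^p$ with $c_0\ne0$ and $sf'(s)/f(s)\to p$.
- A definable function on $(1,\infty)$ is eventually bounded by a power.
- A definable function that is unbounded above on a definable set tends to $+\infty$ along some definable curve in that set.

Curves are parametrized by $s\downarrow0$, and $\partial=s\,d/ds$. A function is *log-definable* if its exponential is definable. Such functions are closed under real linear combinations, and a bounded function is log-definable exactly when it is definable. By the first fact, if $\xi$ is log-definable, then $\partial\xi$ has a finite limit along every definable curve. The limit is zero if $\xi$ is bounded, and negative if $\xi\to+\infty$.

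**Lemma 4:** Let $Z$ be a definable set and $N\ge0$. Let $f:Z\to\Re$, $\alpha:Z\to(0,\infty)$, $b:Z\to[0,\infty)$ and $d:Z\to\Re^N$ be definable, and let $u:Z\to\Re^N$ have log-definable components. Let $z_t\in Z$, and write $f_t=f(z_t)$, and so on. Assume that $f_t$ is bounded below and that

- **(A1)** $u_{t+1}-u_t=d_t$ and $\alpha_t(f_t-f_{t+1})\ge\|d_t\|^2+b_t^2$;
- **(A2)** $\alpha\,\partial f+\langle d,\partial u\rangle=o(b)$ along every definable curve in $Z$ on which $f\to\lim_tf_t$.

Then $\sum_tb_t<\infty$.

The sequence $u_t$ may be unbounded. In our application, $u_k$ behaves like $\sqrt{n_k}\log\lambda_k$.

**Lemma 5:** (a) If $K=\infty$, then $\sum_t\beta^t\sqrt{\Pi^t}<\infty$.

(b) If $K<\infty$, then

$$\sum_t\left(\|W^{t+1}-W^t\|+\|H^{t+1}-H^t\|+\|G^{t+1}-G^t\|\right)<\infty.\tag{11}$$

**Theorem 2:** Let $K<\infty$. For every $V\ge0$, every labeling with non-empty classes and every positive initialization, the algorithm of Section III-B satisfies (11). Hence $(W^t,H^t)$ converges to a pair $(W^*,H^*)$. Moreover:

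(a) $(W^*,H^*,\Lambda^*)$ is stationary for every limit point $\Lambda^*$ of $\Lambda^t$ in $[0,\infty]^r$.

(b) Each $\lambda_k^t$ is bounded or tends to infinity. In the latter case, $G_k^t\to y_k$,

$$\lim_{t\to\infty}\frac{\lambda_k^t}{\beta^0+\dots+\beta^{t-1}}=\frac{\langle g_k^*,y_k\rangle}{n_k},\qquad\text{and}\qquad\sum_t\sqrt{F^t-F^{t+1}}=\infty.\tag{12}$$

*Proof:* Lemma 5 gives (11), and Lemma 1 gives $\sum_t(\Pi^t+\Theta^t)<\infty$.

Suppose that $\lambda_k^t$ is unbounded. Along a subsequence, $h_k^t\to0$ by (4) and $G_k^t\to y_k$ by Lemma 3(a). By (11), both limits hold along the whole sequence. Hence $\lambda_k^t=\|G_k^t\|/\|h_k^t\|\to\infty$. Lemma 3(b) and (d) now give

$$\lambda_k^{t+1}=(1+\iota_t)\lambda_k^t+\beta^t\left(\langle g_k^*,y_k\rangle/n_k+o(1)\right),\qquad\iota_t=O(\Pi^t).$$

From a late index on, the products of the factors $1+\iota_t$ converge to a positive number. Dividing by these products and summing yields the limit in (12), because $\sum_t\beta^t=\infty$. In particular, $\langle g_k^*,y_k\rangle\ge0$. Also $|\log(\lambda_k^{t+1}/\lambda_k^t)|\le C\sqrt{\Pi^t}\le C\sqrt{F^t-F^{t+1}}$ for large $t$, so the series in (12) diverges. This proves (b).

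By Lemma 2(b), only the inequality in (S1) remains to be checked. That lemma also gives $\nu^t\to0$ along the whole sequence. Suppose that $\lim_tE_{ik}^t<0$. Then $W_{ik}^*=0$. In a late plain step we would have $\bar W_{ik}\ge\sigma$, which is incompatible with $\Theta^t\to0$. So all late steps are guarded, and each of them increases the positive entry $W_{ik}$. This contradicts $W^*_{ik}=0$. ∎

**Theorem 3:** Let $K=\infty$, and let the initialization be positive.

(a) If $\Lambda^t$ is bounded, then (11) holds. The limit $(W^*,H^*)$ forms an ordinary K.K.T. point with every limit point of $\Lambda^t$.

(b) If some limit point $(W^*,H^*)$ has $\operatorname{rank}H^*=r$, then $(W^t,H^t)\to(W^*,H^*)$. Moreover, $(W^*,H^*,\Lambda^*)$ is stationary for some limit point $\Lambda^*$ of $\Lambda^t$ in $[0,\infty]^r$.

*Proof:* (a) The run is also a run of guarded FGD with $K=\sup_{k,t}\lambda_k^t$, so Theorem 2 applies.

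(b) *Convergence.* Suppose that the sequence leaves the ball of radius $\epsilon$ about $(W^*,H^*)$ infinitely often. We may take $\epsilon$ so small that the rows of $H$ stay away from zero in this ball. Choose times $s_i\to\infty$ at which the iterates tend to $(W^*,H^*)$, and let $t_i$ be the first exit time after $s_i$. Successive differences tend to zero by Lemma 1. So a subsequence of the exit points tends to a pair $(W',H')$ at distance $\epsilon$.

Normalization does not change the directions of the rows of $H$. By (9) and Lemma 5(a), the total change of these directions between $s_i$ and $t_i$ tends to zero. Thus $H'=DH^*$ with $D$ positive and diagonal. By Lemma 2(a) and convexity, both $W^*$ and $W'D$ minimize $W\mapsto L(WH^*)$ over $W\ge0$. This function is strictly convex, so $W'D=W^*$. Comparing column sums gives $D=I$, a contradiction.

*The step sizes are not summable.* Let $\nabla_{kj}^\pm$ denote the positive and negative parts of $\nabla_{kj}$. By (5),

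$$\|\hat h_k\|_1-\|h_k\|_1\ge-C\beta\sum_{j\le l}H_{kj}\nabla_{kj}^++c\beta\sum_{j\le l}\nabla_{kj}^-.$$

By (4) and $|g_{kj}|\le1$, the first sum is at most $\|h_k\|_1(1+\sum_{j\le l}\nabla^-_{kj})$. Hence $\|\hat h_k\|_1\ge(1-C\beta)\|h_k\|_1$ whenever $\|h_k\|_1\le c/C$. Using (9) in the other case, we always have

$$\|h_k^+\|_1\ge\kappa_k\left(1-C\beta(1+\sqrt\Pi)\right)\|h_k\|_1.\tag{13}$$

The full row norms $\|H^t_{k\cdot}\|_1$ converge to a positive number, and their successive ratios are $\kappa_k^t(1+O(\beta^t\sqrt{\Pi^t}))$. So $\prod_t\kappa_k^t$ converges to a positive number. If $\sum_t\beta^t$ were finite, (13) would keep every $h_k^t$ away from zero. Then $\Lambda^t$ would be bounded, and Lemma 1 with a finite threshold would give $\inf_t\beta^t>0$. This contradiction shows that $\sum_t\beta^t=\infty$.

*Stationarity.* Lemma 5(a) now gives $\liminf_t\Pi^t=0$, and Lemma 2(c) completes the proof. ∎

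The hypothesis of (b) holds, for instance, once some $F^t$ falls below the least value of $L$ on matrices of rank less than $r$.

### D. COMPUTATIONAL COMPLEXITY ANALYSIS

The directions in (5) and (6) cost $\mathcal O(mnr)$ operations. The extra terms in a guarded step cost $\mathcal O(rl+mr)$. Once $W(P\circ\nabla)$ is formed, an evaluation of $\phi'$ costs $\mathcal O(mn+rl)$.

For $\theta=1/2$, an accepted step size is found by starting from $\min\{\tau\beta_{\max},B\}$ and halving until $\phi'\le0$. The same applies to $\gamma$. If $K<\infty$, Lemma 1 bounds the number of halvings uniformly along the run.

## IV. A WORKED EXAMPLE

We report no numerical experiments, but the theorems determine what happens on the data of Theorem 1. Start from any positive pair in $\mathcal L$. Appendix A shows that $WH$ has rank two and $g_{22}\ge1/5$ on the closure of $\mathcal L$. Hence guarded and unguarded FGD both converge to a stationary point.

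By Theorem 1, its normalizer is not finite. Since $H_{11}$ stays close to $2A$, the entry $\lambda_1^t$ is bounded, so $h_2^*=0$. The inequality $\|G_2^t-y_2\|^2<1/2$ then forces $\lambda_2^t\to\infty$. For guarded FGD, (12) shows that $\lambda_2^t$ grows linearly in $t$.

At the limit we have $H_{21}^*=0$, while (14) below gives $g_{21}^*<0$. The condition $\nabla_HF\ge0$ therefore fails for every finite $\Lambda$. Thus the extension (S3) cannot be removed from Theorem 2 or Theorem 3(b).

## V. CONCLUSION

The normalizer of RSS-NMF can diverge on an open set of data, and the K.K.T. conditions must be extended to account for this. For positive starts and capped step sizes, guarded FGD always converges with finite length to a stationary point in the extended sense. Unguarded FGD converges if the normalizer is bounded or if a limit point has a coefficient matrix of full row rank.

We have not settled the unguarded case in which both conditions fail, nor the case of uncapped step sizes. We claim no convergence rate for the factors.

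## APPENDIX A
## PROOF OF THEOREM 1

Take

$$W=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix},\qquad H=\begin{pmatrix}2A&1&0\\0&\epsilon&A\end{pmatrix},\qquad\Lambda=\mathrm{diag}\left(\frac1{2A},\frac1\epsilon\right).$$

Since $\rho$ is 1-Lipschitz, $F\le\sqrt5-2+0.006+\epsilon+1/(8A^2)$. This is less than $1/4$ for small $\epsilon$ and large $A$. By continuity, $\mathcal L$ contains positive pairs.

Let $(W,H)\in\mathcal L$ and $X=WH$. The constants in this appendix are absolute. As $\rho(3/4)=1/4$, each entry of $X$ is within $0.76$ of the corresponding entry of $V_0$. So $X$ has rank two. If $H_{21}\ge H_{22}$, then with $s=\lambda_2H_{22}$ we would have $\|G_2-y_2\|^2\ge s^2+(s-1)^2\ge1/2$. Hence $H_{21}<H_{22}$. The three columns of $X$ give, in turn:

- column 2: $H_{12}+H_{22}<3$;
- column 1: $H_{11}=2A+O(1)$ and $W_{\cdot1}=(1/2,1/2)^T+O(1/A)$;
- column 3: $H_{13}=O(1)$, $H_{23}=A+O(1)$ and $W_{\cdot2}=(0,1)^T+O(1/A)$.

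It follows that $0.24\le X_{12}=H_{12}/2+O(1/A)\le X_{22}+O(1/A)$. For large $A$, this yields $H_{12}\ge0.4$ and $g_{22}=\Psi_{22}+O(1/A)\ge1/5$. These estimates extend to the closure of $\mathcal L$, with $H_{21}\le H_{22}$.

Now suppose that a pair in the closure satisfies (S1) and the unlabeled part of (S2). Since $W_{\cdot1}>0$, we have $\sum_j\Psi_{\cdot j}H_{1j}=0$. Since $H_{23}>0$, we have $g_{23}=0$. Taking the inner product of the former identity with $W_{\cdot2}$ gives

$$g_{21}=-g_{22}H_{12}/H_{11}\in(-g_{22},0).\tag{14}$$

At a K.K.T. point with finite $\Lambda$, the condition $\nabla_{21}=g_{21}+\lambda_2^2H_{21}\ge0$ forces $H_{21}>0$. Then $H_{21}g_{21}+H_{22}g_{22}>0$ by (14). But this sum equals $\langle h_2,\nabla_2\rangle-\lambda_2\,\partial F/\partial\lambda_2$, which vanishes by complementarity. So there is no such point.

Finally, a minimizer of (1) would have $F<1/4$ and a product of rank two. Rescaling its columns would give a K.K.T. point with $(W,H)\in\mathcal L$. ∎

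## APPENDIX B
## PROOF OF LEMMA 1

The line searches are convex and do not increase the objective. They also give $\hat H\ge(1-\tau)H$ and $\hat W\ge(1-\tau)W$. Since $\rho(x)\ge|x|-1$, the product of the factors is bounded on both search segments. Thus $c\le\rho''\le1$ there.

As $W$ has unit column sums, $H$ and $\hat H$ are bounded and $|g_{kj}|\le1$. Consequently $P,Q,E,\nu$ and $\hat W$ are bounded, and $Q\ge c\bar W$. The denominators in (5), without the $\Lambda^2$ term, lie in $[\delta,C]$. Together with $\kappa_k\ge1-\tau$ and $\gamma\le B$, these bounds give (9).

We use the following fact. If $\chi'(\beta)\le0$ and $c_0q\le\chi''\le q$ on $[0,\beta]$, where $0<c_0\le1$ and $q\ge0$, then

$$\chi(0)-\chi(\beta)\ge-\beta\chi'(\beta)+\tfrac12c_0q\beta^2\ge-\tfrac12c_0\beta\chi'(0).\tag{15}$$

The first inequality is Taylor's formula at $\beta$. The second follows from $-\chi'(0)\le-\chi'(\beta)+q\beta$.

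Put $\Delta=P\circ\nabla$. Then $\phi'(0)=-\Pi$, and (15) applies to $\phi$ with $q=\|W\Delta\|^2+\|\Lambda\Delta^l\|^2$. So the $H$-update decreases the objective by at least $c\beta\Pi$.

For the $W$-update, the initial slope is $-\Theta$. In a guarded step this uses that the direction has zero column sums. The curvature is at most $C\Theta$. An entry decreases only if $\bar W_{ik}=W_{ik}$, and then at a bounded relative rate. Hence $\gamma\ge c$, and (15) gives a decrease of at least $c\Theta$.

Normalization preserves $L$. Both $\hat G_k$ and $G_k^+$ lie on the line through $\hat h_k$, and $G_k^+$ is the projection of $y_k$ onto that line. So the label term falls by a further $\frac12\|G^+-\hat G\|^2$. This proves (8).

If $K<\infty$, then $\lambda_k^2P_{kj}\le C$ for $j\le l$ in both kinds of step, so $\phi''\le C\Pi$. Where $\nabla_{kj}>0$, we have $\bar H_{kj}=H_{kj}$. Also $\nabla_{kj}\le1+\lambda_k^2H_{kj}$ for $j\le l$, and $\nabla_{kj}\le1$ for $j>l$. Thus $\Delta_{kj}\le CH_{kj}$. Therefore $\beta_{\max}\ge c$ and $\beta\ge c$. ∎

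## APPENDIX C
## PROOF OF LEMMA 2

All limits are taken along the subsequence. By Lemma 1, $\Theta\to0$ and $\hat H-H\to0$. So $E\to\Psi^*H^{*T}$.

(a) In plain steps, $Q_{ik}\ge cW_{ik}$, and $Q_{ik}\ge c\sigma$ where $E_{ik}<0$. Hence $\Theta\to0$ gives (S1).

(b) For the entries in (S2), the ratio $P_{kj}/\bar H_{kj}$ stays away from zero. The argument of (a) gives the conditions on $\nabla_{kj}$, and (2) gives the condition on $\lambda_k$. If $\lambda_k^*=\infty$, then $h_k^*=0$ by (4). In either case, $\sum_jH^*_{kj}g^*_{kj}=0$.

Since $Q\ge cW$, we have $W_{ik}(E_{ik}-\nu_k)\to0$. Summing over $i$ shows that

$$\lim\nu_k=\sum_iW^*_{ik}(\Psi^*H^{*T})_{ik}=\sum_jH_{kj}^*g_{kj}^*=0.$$

The equality in (S1) follows.

(c) In plain steps, $\Pi\to0$ implies $\nabla\ge-o(1)$ entrywise. Let $\lambda_k^*=\infty$. For $j\in C_k$, we have $G_{kj}-1=(\nabla_{kj}-g_{kj})/\lambda_k\ge-o(1)$. By (4), $\|G_k-y_k\|^2=n_k-\langle G_k,y_k\rangle\to0$. Also $\langle G_k,g_k\rangle=\langle G_k,\nabla_k\rangle\ge-o(1)$. This gives the inequality in (S3). ∎

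## APPENDIX D
## PROOF OF LEMMA 3

Take $\varepsilon_0\le1$, so that $\lambda\ge1$. By (5),

$$1/\pi_j\le1+C/(\lambda^2\bar H_{kj})\le1+C/(\lambda G_j).\tag{16}$$

(a) Suppose that $|G_j-y_j|>2/\lambda$. Then $e_j$ has the sign of $G_j-y_j$ and at least half its size. If $e_j<0$, then $\bar H_{kj}\ge\sigma$. If $e_j>0$, then $\lambda G_j>2$. In both cases $\pi_j\ge c$, so $|G_j-y_j|\le C\sqrt{\Pi_k}$. Thus $G-y$ and $e$ are $O(\varepsilon)$. For small $\varepsilon_0$, we get $G_j\ge1/2$ on $C_k$, and (16) gives the remaining claims.

(b) By (4), $\langle G,e\rangle=\langle G,g\rangle/\lambda$. By (a),

$$\langle G,e\rangle-\sqrt n\,a=\langle G-y,e\rangle+\sum_{j\in C_k}(1-\pi_j)e_j=O(\varepsilon^2).$$

(c) By (b), $\sqrt{\Pi_k}\le|a|+x\le C/\lambda+C\Pi_k+x$. For small $\varepsilon_0$, this gives $\sqrt{\Pi_k}\le C(1/\lambda+x)$, and hence the bound on $\eta$. If $x\le1/\lambda$, then $\varepsilon\le C/\lambda$. Otherwise $\Pi_k\le Cx^2$. The bound on $\varepsilon\Pi_k$ follows in both cases.

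(d) In a guarded step $\kappa_k=1$, so $\lambda^+/\lambda=\langle\hat G,y\rangle/\|\hat G\|^2$. Here $\|\hat G\|^2=n+O(\varepsilon)$. By (4) and $\|v\|\le\sqrt{\Pi_k}$,

$$\langle\hat G,y-\hat G\rangle=\beta\langle2G-y,v\rangle-\beta^2\|v\|^2=\beta\sqrt n\,a+O(\eta).$$

This proves the claim for $\lambda^+/\lambda-1$. Passing to the logarithm adds $O(\Pi_k)=O(\eta)$. Finally, $G^+-\hat G=(\lambda^+/\lambda-1)\hat G$ and $\hat G=y+O(\varepsilon)$. ∎

## APPENDIX E
## PROOF OF LEMMA 4

Here the constants may depend on all the objects in the lemma. We may discard finitely many terms and replace $Z$ by any definable subset containing the rest. Put $\omega=(\|d\|^2+b^2)^{1/2}$ and $\zeta=\omega^2/\alpha$.

Call the lemma $\mathcal A_N$. Let $\mathcal B_N$ be the variant with the same conclusion in which $f$ is replaced by a log-definable $\xi$ with $\xi_t\to\infty$, and the hypotheses are

$$u_{t+1}-u_t=d_t,\qquad\zeta_t\le\xi_{t+1}-\xi_t,\qquad\sup_t\zeta_t<\infty,\tag{17}$$

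$$\alpha\,\partial\xi-\langle d,\partial u\rangle=o(b)\quad\text{along definable curves with }\xi\to\infty.\tag{18}$$

Then $\mathcal B_N$ implies $\mathcal A_N$. Indeed, let $f^*=\lim_tf_t$. If some $f_t=f^*$, all later $b_t$ vanish. Otherwise, restrict to $f>f^*$, put $\xi=-\log(f-f^*)$, and replace $\alpha$ by $\alpha(f-f^*)$. Then (A2) gives (18), and the new $\zeta_t$ satisfies

$$\zeta_t\le\frac{f_t-f_{t+1}}{f_t-f^*}\le\min\{1,\xi_{t+1}-\xi_t\}.$$

We prove $\mathcal B_N$ by induction on $N$. By (17), for each $c>0$ there is $c'>0$ with

$$e^{-c\xi_t}-e^{-c\xi_{t+1}}\ge c'e^{-c\xi_t}\zeta_t.\tag{19}$$

In particular, $\sum_te^{-c\xi_t}\zeta_t<\infty$.

*Step 1: $u_t/\xi_t$ is bounded.* If $\alpha/(\omega+\alpha e^{-\xi})$ were unbounded, some definable curve would have $\xi\to\infty$ and $\omega/\alpha\to0$. Then (18) would give $\partial\xi\to0$, which is impossible. After restricting to large $\xi$, we therefore have

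$$\alpha\le C\omega,\qquad0<\omega\le C\zeta.\tag{20}$$

So $\|u_{t+1}-u_t\|\le C(\xi_{t+1}-\xi_t)$, which proves the claim. Let $p$ be a limit point of $u_t/\xi_t$ of *least norm*, and put $w=u-p\xi$.

*Step 2: an estimate in a cone.* For $q>1$, consider the definable family

$$Z_q=\{z\in Z:\ e^{\|w\|_\infty}\le q,\ \ |\alpha-\langle p,d\rangle|\ge\omega/q\}.$$

On a definable curve in $Z_q$ with $\xi\to\infty$, we would have $\partial w\to0$. Then (18) would give $\alpha-\langle p,d\rangle=o(\omega)$, a contradiction. Thus $\sup_{Z_q}e^\xi$, taken as zero if $Z_q$ is empty, is a finite definable function of $q$. So for some $c>0$ it is less than $q^{1/c}$ for all large $q$. Taking $q=e^{c\xi}$ and restricting to large $\xi$, we obtain

$$|\alpha-\langle p,d\rangle|\le e^{-c\xi}\omega\quad\text{on}\quad\Gamma=\{z\in Z:\|w\|_\infty\le c\xi\}.\tag{21}$$

This $c$ is fixed for the rest of the proof.

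*Step 3: the sequence eventually stays in $\Gamma$.* Write $\Delta$ for a forward difference, and put $\epsilon_t=e^{-c\xi_t}\omega_t$. By (19) and (20), $\sum_t\epsilon_t<\infty$. If $z_t\in\Gamma$, then $\|d\|^2\le\alpha\Delta\xi$ and (21) give

$$\|\Delta w\|^2=\|d-p\Delta\xi\|^2\le\Delta\xi\,\big(\alpha-\langle p,d\rangle-\langle p,\Delta w\rangle\big)\le\Delta\xi\,\big(\epsilon_t-\langle p,\Delta w\rangle\big).$$

If $z_s,\dots,z_{t-1}\in\Gamma$, the Cauchy–Schwarz inequality yields

$$\|w_t-w_s\|^2\le\xi_t\Big(\sum_{i\ge s}\epsilon_i-\langle p,w_t-w_s\rangle\Big).\tag{22}$$

Suppose that the sequence leaves $\Gamma$ infinitely often. Choose $s_i\to\infty$ with $w_{s_i}/\xi_{s_i}\to0$, and let $t_i$ be the first exit time after $s_i$. Along a subsequence, $w_{t_i}/\xi_{t_i}\to\bar w\ne0$. Dividing (22) by $\xi_{t_i}^2$ gives $\|\bar w\|^2\le-\langle p,\bar w\rangle$. Hence the limit point $p+\bar w$ of $u_t/\xi_t$ satisfies

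$$\|p+\bar w\|^2\le\|p\|^2-\|\bar w\|^2.$$

This contradicts the choice of $p$. We now replace $Z$ by $\Gamma$.

*Step 4: the case $p=0$.* By (21), $b_t\le\omega_t\le e^{-c\xi_t}\zeta_t$, which is summable. This includes the base case $N=0$.

*Step 5: the case $p\ne0$.* Let $\tilde u,\tilde d\in\Re^{N-1}$ be the projections of $u,d$ onto $p^\perp$, in an orthonormal basis. Put $p'=p/\|p\|^2$ and $\mu=e^{-c\xi/2}$. By (17) and (21),

$$\Delta(\xi-\langle p',u\rangle)\ge\frac{\|\tilde d\|^2+b^2}{\alpha}+\frac{\langle p',d\rangle(\langle p,d\rangle-\alpha)}{\alpha}\ge\frac{\|\tilde d\|^2+b^2}{\alpha}-\|p'\|\mu^2\zeta.$$

By (19), $-\Delta\mu\ge2c_1\mu\zeta$ for some $c_1>0$. For large $t$, we also have $\|p'\|\mu\le c_1$. Define

$$\tilde\xi=\xi-\langle p',u\rangle-\mu,\qquad\tilde b=(b^2+c_1\mu\omega^2)^{1/2}.$$

Then $\tilde\xi$ is log-definable, and for large $t$,

$$\Delta\tilde\xi\ge(\|\tilde d\|^2+\tilde b^2)/\alpha,\qquad\Delta(\tilde\xi+\mu/2)\ge0.\tag{23}$$

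The fraction in (23) is at most $(1+c_1)\zeta$, so it is bounded along the sequence. On a definable curve with $\xi\to\infty$, we get from (18), (20) and (21)

$$\begin{aligned}\alpha\,\partial\tilde\xi-\langle\tilde d,\partial\tilde u\rangle
&=\big(\alpha\,\partial\xi-\langle d,\partial u\rangle\big)+\big(\langle p,d\rangle-\alpha\big)\langle p',\partial u\rangle-\alpha\,\partial\mu\\
&=o(b)+O(\mu\omega)=o(\tilde b).\end{aligned}\tag{24}$$

Suppose first that $\tilde\xi_t\to\infty$. Since $\tilde\xi\le C\xi$ on $\Gamma$, (24) holds on every definable curve with $\tilde\xi\to\infty$. So $\mathcal B_{N-1}$ applies.

Otherwise $\tilde\xi_t\to\xi^*<\infty$. By (23), a tail of the sequence lies in the definable set $\{\xi^*-1\le\tilde\xi\le\xi^*-\mu/2\}$. On this set $\tilde\xi$ is definable, and $\tilde\xi\to\xi^*$ forces $\xi\to\infty$. So $\mathcal A_{N-1}$ applies to $f=-\tilde\xi$.

In both cases $\sum_t\tilde b_t<\infty$, and $b_t\le\tilde b_t$. ∎

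## APPENDIX F
## PROOF OF LEMMA 5

The set of steps is semialgebraic, and so are $F$, $F^+$ and the updated matrices as functions on it. Consider a definable curve of steps. Since (2) makes the derivative in $\Lambda$ vanish,

$$\partial F=\langle\Psi H^T,\partial W\rangle+\langle\nabla,\partial H\rangle.$$

The functions $\sqrt{H_{kj}}$ are bounded and definable, so $\partial H_{kj}=2\sqrt{H_{kj}}\,\partial\sqrt{H_{kj}}=o(\sqrt{H_{kj}})$. Hence

$$\nabla_{kj}\,\partial H_{kj}=o\big(\sqrt{P_{kj}}\,|\nabla_{kj}|\big)\quad\text{if }P_{kj}/H_{kj}\text{ stays away from zero}.\tag{25}$$

Likewise $\partial W_{ik}=o(\sqrt{W_{ik}})$. The matrix $\partial W$ has zero column sums, and $\Psi H^T=E+O(\|\hat H-H\|)$. Therefore

$$\langle\Psi H^T,\partial W\rangle=\langle E-\mathbf 1\nu^T,\partial W\rangle+o(\|\hat H-H\|)=o\big(\sqrt\Theta+\|\hat H-H\|\big).\tag{26}$$

**(a)** If $K=\infty$, then (25) applies to every entry, so $\partial F=o(\sqrt{\Pi+\Theta})$. By (8) and $\beta\le B$, we have $F-F^+\ge c\beta(\Pi+\Theta)$. Apply Lemma 4 with $N=0$, $f=F$, $\alpha=\beta/c$ and $b=\beta\sqrt{\Pi+\Theta}$.

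**(b)** Now $c\le\beta\le B$ and $\Pi^t\to0$. Let $K_1>2K$ be a large number, to be fixed in Step 2. Until then, constants do not depend on $K_1$. For a step, define

$$J=\{k:\max\{\lambda_k,\lambda_k^+\}>K_1\},$$

$$u_k=2\sqrt{n_k}\,\log\big(\sqrt{K_1}+\sqrt{\max\{\lambda_k,K_1\}}\big),\qquad d=u^+-u.$$

*Step 1: the set $Z$.* We claim that all late steps satisfy

$$\lambda_k^+/\lambda_k\in[1/2,2]\quad\text{and}\quad\varepsilon_k\le3/K_1\qquad(k\in J).\tag{27}$$

If $\lambda_k>K_1$, the bound on the ratio follows from Lemma 3(d). If $\lambda_k^+>K_1$, Lemma 3(a) at the next step gives $\|G_k^+\|\ge1/2$. Since $\hat G_k=\lambda_k(\kappa_k\lambda_k^+)^{-1}G_k^+$, Lemma 1 shows that the ratio is close to one in late steps. In both cases $\lambda_k\ge K_1/2$, and the bound on $\varepsilon_k$ follows.

Let $Z$ be the set of steps that satisfy (27) and $F^+\ge\lim_tF^t$. It is semialgebraic and contains a tail of the run. On $Z$, the vector $d$ is bounded and log-definable, hence definable. A step in $Z$ with $J\neq\emptyset$ is guarded.

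*Step 2: the descent inequality.* Assume $J\ne\emptyset$. Put $\Delta=P\circ\nabla$ and

$$R=\sum_{k\in J}a_k^2\le\|\Lambda\Delta^l\|^2,\qquad\chi(s)=\phi(s)+(s-s^2/2)R.$$

We claim that

$$\chi(0)-\chi(\beta)\ge c(\Pi-R).\tag{28}$$

If $\beta\ge1$, then $\chi'(\beta)=\phi'(\beta)+(1-\beta)R\le0$. So (15), with $q=\|W\Delta\|^2+\|\Lambda\Delta^l\|^2-R$, gives (28).

For $\beta<1$, we use the majorization argument of [1], [2]. Concavity of the square root gives $\rho(s+s')\le\rho(s)+\rho'(s)s'+s'^2/(2\sqrt{1+s^2})$. With $M=M(WH)$, the Cauchy–Schwarz inequality gives

$$\sum_{ij}M_{ij}(W\Delta)_{ij}^2\le\sum_{kj}\Delta_{kj}^2\,\frac{(W^T(M\circ W\bar H))_{kj}}{\bar H_{kj}}.$$

Adding the label term and using (5), we get $\phi(\beta)\le\phi(0)-(\beta-\beta^2/2)\Pi$. This again gives (28).

By Lemma 3(d), the update of $\lambda_k$ for $k\in J$ decreases the objective by

$$\tfrac12\|G_k^+-\hat G_k\|^2\ge\tfrac12\beta^2a_k^2-C\varepsilon_k\Pi_k.$$

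Adding the three decreases, with $T=\frac12\sum_{k\notin J}\|G_k^+-\hat G_k\|^2$, gives

$$F-F^+\ge\beta R+c(\Pi-R+\Theta)+T-C\sum_{k\in J}\varepsilon_k\Pi_k.\tag{29}$$

Next we bound $d$. For $k\notin J$, $d_k=0$. The derivative of $u_k$ with respect to $\log\lambda_k$ is zero below $K_1$ and equals $\sqrt{n_k}/(1+\sqrt{K_1/\lambda_k})$ above $K_1$. For $k\in J$, put $\vartheta_k=\frac12\sqrt{K_1/(2\lambda_k)}\le\frac12$. By (27), this derivative is at most $\sqrt{n_k}(1-\vartheta_k)$ between $\lambda_k$ and $\lambda_k^+$. Lemma 3(d) then gives

$$d_k^2\le(1-\vartheta_k)\beta^2a_k^2+C\varepsilon_k\Pi_k.\tag{30}$$

Let $\Pi_0=\Pi-\sum_{k\in J}\Pi_k$. Then $\Pi-R=\Pi_0+\sum_{k\in J}x_k^2$. Also $x_k^2+\vartheta_ka_k^2\ge\frac12(x_k^2+\vartheta_k\Pi_k)$. From (29), (30) and Lemma 3(c), we obtain

$$F-F^+-\frac{\|d\|^2}{\beta}\ge c(\Pi_0+\Theta)+T+\sum_{k\in J}\Big[c(x_k^2+\vartheta_k\Pi_k)-C\Big(\varepsilon_kx_k^2+\frac{\Pi_k}{\lambda_k}\Big)\Big].$$

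Here $\varepsilon_k\le3/K_1$ and $1/\lambda_k\le4\vartheta_k/K_1$. Fix $K_1$ so large that the negative terms are at most half of the positive ones. From now on, constants may depend on $K_1$. We have shown that

$$b^2:=\beta(F-F^+)-\|d\|^2\ge cS^2,\qquad S^2:=\Pi_0+\Theta+T+\sum_{k\in J}\big(x_k^2+\lambda_k^{-1/2}\Pi_k\big).\tag{31}$$

If $J=\emptyset$, (31) follows directly from (8). Thus (A1) holds with $f=F$ and $\alpha=\beta$. Since $\hat h_k-h_k=-\beta v_k/\lambda_k$ for $k\in J$, and $P$ is bounded, we also have

$$\|\hat H-H\|\le CS.\tag{32}$$

*Step 3: condition (A2).* Take a definable curve in $Z$ with $F\to\lim_tF^t$. Then $F-F^+\to0$, so $\Pi\to0$. Near $s=0$ the set $J$ is constant, and each $\lambda_k$ has a limit in $[0,\infty]$. Let $I\subseteq J$ be the set of $k$ with $\lambda_k\to\infty$.

By (25), (26) and (32), the matrix $W$ and all entries of $H$ outside the rows $h_k$, $k\in I$, contribute $o(S)$ to $\partial F$. Here we use that $\Pi_k=O(S^2)$ on the curve when $\lambda_k$ is bounded. For $k\notin I$, we also have $d_k=O(S)$ and $\partial u_k\to0$.

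Fix $k\in I$ and omit the index. By (31) and Lemma 3(c),

$$\varepsilon\to0,\qquad x\le S,\qquad\eta=o(S),\qquad\lambda^{-1/2}a=o(S).$$

The contribution of $h_k=G/\lambda$ to $\partial F$ is

$$\sum_{j\le l}e_j\,(\partial G_j-G_j\,\partial\log\lambda).$$

For $j\notin C_k$, (10) and (16) give $|e_jG_j|\le x\,(G_j^2+CG_j/\lambda)^{1/2}=o(S)$. Since $\partial\log G_j$ and $\partial\log\lambda$ are bounded, these indices contribute $o(S)$.

For $j\in C_k$, Lemma 3(a) and (10) give $e_j=a/\sqrt n+O(x+\eta)$, while $\partial G_j\to0$. Differentiating the first identity in (4) gives $\langle y,\partial G\rangle=-2\langle G-y,\partial G\rangle=O(\varepsilon)$. Hence

$$\sum_{j\in C_k}e_j\,\partial G_j=\frac a{\sqrt n}\langle y,\partial G\rangle+o(S)=O(\eta)+o(S)=o(S).$$

Lemma 3(a) also gives $\sum_{j\in C_k}e_jG_j=\sqrt n\,a+O(\eta)$. So $h_k$ contributes

$$-\sqrt n\,a\,\partial\log\lambda+o(S).$$

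On the other hand, Lemma 3(d) and the definition of $u_k$ give

$$d_k\,\partial u_k=\big(1+O(\lambda^{-1/2})\big)\big(\beta a+O(\eta)\big)\sqrt n\,\partial\log\lambda=\beta\sqrt n\,a\,\partial\log\lambda+o(S).$$

The leading terms cancel in $\beta\,\partial F+\langle d,\partial u\rangle$. This expression is therefore $o(S)=o(b)$, which is (A2).

*Step 4: finite length.* Lemma 4 and (31) give $\sum_tS^t<\infty$. By (9) and (32), the increments of $W$ and $H$ are $O(S)$. For $k\notin J$,

$$\|G_k^+-G_k\|\le\sqrt{2T}+K_1\|\hat h_k-h_k\|=O(S).$$

For $k\in J$, Lemma 3(c), (d) and (10) give

$$G_k^+-G_k=-\beta\,(v_k-a_ky_k/\sqrt{n_k})+O(\eta_k)=O(S).$$

This proves (11). ∎
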